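\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ab}{\mathbb{A}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\alg}{{\normalfont\texttt{MISO}}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}

\title{On the Minimax Rates of Low-rank Tensor Bandits\\ with Any Number of Batches}
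\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithms for low-rank tensor bandits usually begin with a non-adaptive experiment that estimates the system tensor. This work determines how much each further round of feedback is worth. Consider a tensor of order $N\ge3$, mode length $d$ and fixed multi-linear rank, with no condition on its singular values. For every schedule of batch sizes, the minimax estimation error is given, up to a constant factor, by one scalar recursion. With $T$ samples in $B$ batches, the optimal squared error is of order $\min\{1,d^{N+(N-2)/((N-1)^B-1)}/T\}$. Hence $\log_{N-1}\log d+O(1)$ rounds are necessary and sufficient to match a fully sequential learner. The minimax regret is also determined, without logarithmic factors, for every horizon and every number of batches. Unlike in multi-armed bandits, choosing the batch sizes adaptively reduces the minimax regret by a polynomial factor. At polynomial horizons, the number of batches needed for near-optimal regret is asymptotically the \emph{sum} of $\log_2\log d$ and $\log_{N-1}\log d$ when the sizes are adaptive, and \emph{half their product} when the sizes are fixed in advance. The upper bounds come from an algorithm, \alg, that explores with rank-one actions only. The lower bounds allow arbitrary unit-norm actions.
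\end{abstract}

\section{Introduction}
Tensor bandits model decisions that have several interacting factors, such as the item, the placement and the wording of a promotion \cite{zhou,shi}. The mean reward of an action is its inner product with an unknown system tensor, which has $d^N$ entries but low rank. Experiments of this kind tend to be run in waves. A campaign is launched, its results are collected, and only then is the next one designed. The number of waves is therefore a resource, like the number of samples.

Shi, Shen and Sidiropoulos \cite{shi} proposed the TOFU algorithm for this model. Its first phase calls a tensor estimator as a black box, and its regret bound is stated in terms of the error $\eta(T_1)$ of that estimator after $T_1$ samples. The estimators used there are non-adaptive and give $\eta(T_1)^2\approx d^{N+1}/T_1$ at fixed rank. Those authors point to this phase as the place to look for improvements. At the other extreme, sequential power iterations save a factor of $d$ for tensors with orthogonal factors \cite{huang}. For matrices, a saving of this kind is known to take almost logarithmically many rounds \cite{kw}. To our knowledge, no lower bound on the number of rounds was known for tensors.

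This work finds the best possible $\eta$ for every pattern of feedback, and then the regret that results. The contributions are as follows.

$\bullet$ For every schedule of batch sizes, the minimax estimation error is characterized up to a constant factor (Theorem~\ref{thm:est}). The constant does not depend on $d$, on the schedule, or on the number of batches. For $N=3$, a fixed accuracy costs on the order of $d^{4}$, $d^{3+1/3}$, $d^{3+1/7}$ and $d^{3+1/15}$ samples with one, two, three and four batches.

$\bullet$ The rate is attained by \alg{} (Multi-stage Iteration on Sub-tensors with Orthonormalization). It uses rank-one actions, orthonormalization and ridge regression. It needs no initialization, incoherence, orthogonality or lower bound on the singular values.

$\bullet$ The minimax regret with $B$ batches is determined up to a constant factor for all $B$ and $T$ (Theorem~\ref{thm:ad}). For every grid of batch sizes fixed in advance, it is determined up to a polynomial in $B$ (Theorem~\ref{thm:st}). The two answers differ polynomially in $d$, whereas they agree for multi-armed and kernelized bandits \cite{gao,ma}.

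$\bullet$ The lower bounds rest on the following fact. A learner that holds $g$ nats about a rank-one tensor gains information at a rate of at most order $g^{N-1}$, although the signal power it can collect grows like $g^{N}$. We prove this by smoothly truncating the reward together with all of its derivatives.

Table~\ref{tbl} compares the results. The dependence on the rank is determined only up to a polynomial factor.

\begin{table}[h]
\caption{Related Works and Rate Comparisons}
\label{tbl}
\centering
\begin{tabular}{c|c|c}
\hline
\textbf{Result} & \textbf{Batches} & \textbf{Guarantee}\\
\hline
Tensor regression \cite{han}, as used in TOFU \cite{shi} & $1$ & squared error $O(d^{N+1}/T)$\\
Noisy power method \cite{huang}; orthogonal factors, rank-one actions & unrestricted & regret $\tilde\Theta(\sqrt{d^NT})$\\
\alg{} and lower bound (Corollary~\ref{col:est}) & $B$ & squared error $\Theta(\min\{1,d^{N+1/\sigma_B}/T\})$\\
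\alg{} and lower bound (Theorem~\ref{thm:ad}) & $B$ & regret $\Theta(\min\{T,\sqrt{\Gamma_Bd^NT}\})$\\
\hline
\end{tabular}

\smallskip
{\scriptsize The order $N\ge3$ and the rank are fixed. Here $\sigma_B=1+(N-1)+\dots+(N-1)^{B-1}$, and $\Gamma_B$ is given in Eqn.~\eqref{eqn:Gamma}.}
\end{table}

\section{Problem Formulation}
\subsection{Preliminaries on Tensors}
All tensors have order $N\ge3$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the entrywise inner product and its norm, $\times_n$ for the mode-$n$ product, and $\Mc_n$ for the mode-$n$ matricization \cite{kolda}. With the usual ordering of Kronecker factors,
\[
\Mc_n(\Gc\times_{l\in[N]}V_l)=V_n\,\Mc_n(\Gc)\bigotimes_{l\ne n}V_l^\top .
\]
A tensor in $\Rb^{d\times\dots\times d}$ has multi-linear rank at most $r$ if it equals $\Gc\times_{n\in[N]}U_n$ for a core $\Gc\in\Rb^{r\times\dots\times r}$ and matrices $U_n\in\Rb^{d\times r}$ with orthonormal columns.

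\noindent\textbf{Additional notations.} For a matrix, $\|\cdot\|$ is the spectral norm and $\dagger$ denotes the pseudo-inverse. Logarithms without a base are natural. We take $d\ge32$ and set
\[
q=N-1,\qquad D=d^N,\qquad \sigma_j=1+q+\dots+q^{j-1},\qquad\sigma_0=0 .
\]
Constants $c>0$ and $C_N$ depend only on $N$. Constants $C$ depend only on $N$ and $r$, and are polynomial in $r$ for fixed $N$. Their values may change between lines, and $x\asymp y$ means $cy\le x\le Cy$.

\subsection{Batched Tensor Bandits}
At step $t\in[T]$ the learner plays $\Ac_t$ from an action set $\Ab$. The reward is
\[
y_t=\langle\Ac_t,\Xc\rangle+\varepsilon_t ,
\]
where the $\varepsilon_t$ are independent standard Gaussians. The steps are divided into at most $B$ batches of sizes $T_1,\dots,T_B$, and $t_k=T_1+\dots+T_k$ with $t_0=0$. The actions of a batch may depend only on the rewards of earlier batches and on internal randomness.

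Following \cite{gao}, the grid is \emph{static} if the sizes are deterministic. It is \emph{adaptive} if $T_k$ may be chosen after batch $k-1$. We study the squared error $\Eb\|\hat\Xc-\Xc\|_F^2$ of an estimate formed after the last batch, and the regret
\[
R(T)=\Eb\sum_{t\in[T]}\Big(\max_{\Ac\in\Ab}\langle\Ac,\Xc\rangle-\langle\Ac_t,\Xc\rangle\Big).
\]

\subsection{The Low-rank Structure}
\begin{assumption}\label{aspt}
The system tensor $\Xc$ has multi-linear rank at most $r$, and $\Delta:=\|\Xc\|_F\le1$. The action set $\Ab$ is a compact subset of the unit Frobenius ball. It contains every unit-norm tensor of multi-linear rank at most $r$.
\end{assumption}

The learner knows $r$ but not $\Delta$. All minimax quantities take the worst case over $\Xc$ in this class. The assumption covers the full ball, which is the action set in the lower bound of \cite{shi}. It also covers low-rank action sets, which are proposed there as a future direction. For $r=1$ it covers multi-linear bandits, whose actions are $a_1\otimes\dots\otimes a_N$.

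\section{The MISO Algorithm}
The algorithm has two phases. Phase A (Alg.~\ref{alg}) estimates $\Xc$ in stages, and the actions within a stage are non-adaptive. Phase B plays the best action for the estimate.

\subsection{Phase A: Growing a Corner of the Tensor}
After a random rotation of each mode, the first $m$ coordinates hold a fraction of about $m/d$ of the energy of each factor. Suppose the factors are known on these coordinates. Contracting $\Xc$ with them along $N-1$ modes gives a fiber whose entries have $m^{N-1}$ times the power of a typical entry of $\Xc$. With $b$ samples, about $b\Delta^2m^{N-1}/D$ entries of that fiber can be read. This number becomes the next value of $m$.

Alg.~\ref{alg} follows this plan with a frame $S_n$ of $s$ orthonormal vectors in each mode. Orthonormalization stops strong components from hiding weak ones, and a random compression keeps the number of vectors fixed. The width is $s=\min\{d,r+s_N\}$, where $s_N$ is a large enough integer that depends only on $N$. Each entry measured in line 5 is the mean reward of a unit rank-one action.

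\begin{algorithm}[h]
\caption{\alg, Phase A}
\label{alg}
\begin{algorithmic}[1]
\Require targets $1=h_0\le h_1\le\dots\le h_J$ with $h_J\ge d/2$; stage budgets $b_1,\dots,b_J\ge0$
\State Rotate each mode by an independent Haar orthogonal matrix, and work in the rotated coordinates
\State $m_i\gets\min\{d,\lceil16^i s h_i\rceil\}$; $L\gets\min\{i\ge1:m_i=d\}$; $S_n\gets E:=[e_1,\dots,e_s]$ for all $n$
\For{$i=1,\dots,L$}
\State $\nu_i\gets\lfloor b_i/(Nm_is^q)\rfloor$; \textbf{if} $\nu_i=0$ \textbf{then return} $\hat\Xc=0$
\State For each $n$, measure $\nu_i$ times every entry in the first $m_i$ rows of $\Mc_n(\Xc)\bigotimes_{l\ne n}S_l$
\State Store the averages in $Y_n\in\Rb^{d\times s^q}$, with zeros in the other rows
\If{$i<L$}
\State For each $n$, let the columns of $Q_n$ be an orthonormal basis of the range of $[Y_n,E]$
\State Draw a standard Gaussian matrix $\Omega_n$ with $s$ columns; $S_n\gets$ an orthonormal basis of the range of $Q_n\Omega_n$
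\EndIf
\EndFor
\State $\epsilon^2\gets\max_{i\in[L]}2^iD/(\nu_im_{i-1}^q)$; $\kappa\gets m_{L-1}/d$
\State $\Theta_n\gets\argmin_{\Theta\in\Rb^{d\times s}}\|Y_n-\Theta S_n^\top Y_n\|_F^2+\kappa^N\epsilon^2\|\Theta\|_F^2$ for each $n$
\State \textbf{return} $\hat\Xc=\hat\Cc\times_{n\in[N]}\Theta_n$, where $\Mc_1(\hat\Cc)=S_1^\top Y_1$
\end{algorithmic}
\end{algorithm}

\subsection{From Fibers to a Tensor Estimate}
The last stage measures whole fibers. These also give an estimate $\hat\Cc$ of the small tensor $\Xc\times_{n\in[N]}S_n^\top$. A ridge regression in each mode learns a map $\Theta_n$ from the $s$ projections of a fiber back to the fiber. No further batch is spent on the core, which matters because one batch changes the exponent of $d$.

\begin{lemma}\label{lem:miso}
Let the targets be deterministic, and let each $b_i$ be determined before stage $i$. There is a random variable $\Xi\ge1$ with $\Eb\,\Xi^2\le C$ such that
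\begin{equation}\label{eqn:miso}
\|\hat\Xc-\Xc\|_F^2\le\Xi\,\max_{i\in[J]}\ 8^{-i}\,\frac{D\,h_i}{b_i\,h_{i-1}^{\,q}} .
\end{equation}
\end{lemma}

\begin{remark}
The factor $8^{-i}$ lets the budgets decrease geometrically at no cost. It is available because $q\ge2$, and it is the reason the constants do not depend on the number of stages.
\end{remark}

\subsection{Phase B: Committing to the Estimate}
Phase B plays $\hat\Ac\in\argmax_{\Ac\in\Ab}\langle\Ac,\hat\Xc\rangle$. On the ball this is $\hat\Xc/\|\hat\Xc\|_F$. For $\Delta>0$, its gap satisfies
\begin{equation}\label{eqn:gap}
\mathrm{gap}:=\Delta-\langle\hat\Ac,\Xc\rangle\le 2\min\{\Delta,\ \|\hat\Xc-\Xc\|_F^2/\Delta\}.
\end{equation}
Indeed, $\Ac^*=\Xc/\Delta$ lies in $\Ab$. Hence $\mathrm{gap}\le\langle\Ac^*-\hat\Ac,\Xc-\hat\Xc\rangle$, while $\|\Ac^*-\hat\Ac\|_F^2\le2\,\mathrm{gap}/\Delta$.

An exploration step costs up to $2\Delta$. For regret minimization, the budgets are therefore made inversely proportional to a running estimate of $\Delta$. Appendix~\ref{app:upper} gives the choices.

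\section{Theoretical Analysis}
Given sizes $T_1,\dots,T_B$ and $x\ge0$, consider the recursion
\begin{equation}\label{eqn:rec}
g_0=1,\qquad g_k=g_{k-1}+\frac{x^2T_k}{d^N}\,g_{k-1}^{\,N-1}.
\end{equation}
Let $\eta(T_1,\dots,T_B)$ be the unique $x$ for which $g_B=d$.

\begin{theorem}\label{thm:est}
Under Assumption~\ref{aspt}, for every static grid,
\[
\inf_{\text{learner}}\ \sup_{\Xc}\ \Eb\|\hat\Xc-\Xc\|_F^2\ \asymp\ \min\{1,\eta(T_1,\dots,T_B)^2\}.
\]
The upper bound is attained by \alg{} with rank-one actions. The lower bound holds already for rank-one $\Xc$ and arbitrary actions in the unit ball.
\end{theorem}

Eqn.~\eqref{eqn:rec} is the Euler scheme for the differential equation $\dot g=g^{N-1}$, with one step per batch. For $N\ge3$ the solution blows up in finite time, so very few steps are needed to reach $d$. Optimizing over the grid gives the following.

\begin{corollary}\label{col:est}
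With $T$ samples and the best static grid of at most $B$ batches, the minimax squared error is of order
\[
\min\Big\{1,\ \frac{d^{N+1/\sigma_B}}{T}\Big\},\qquad \frac1{\sigma_B}=\frac{N-2}{(N-1)^B-1}.
\]
\end{corollary}

For $B=1$, this shows that the estimators used in \cite{shi} are optimal among non-adaptive designs at fixed rank. The factor $d^{1/\sigma_B}$ is bounded exactly when $B\ge\log_{N-1}\log d-O(1)$.

Regret brings in a second use for batches. A long batch is safe only after the learner has evidence that $\Delta$ is small, and collecting this evidence takes rounds too. Let $\tau=T/D$. For $B\ge2$ define
\begin{equation}\label{eqn:Gamma}
\Gamma_B=\min_{\substack{j,k\ge1\\ j+k=B}}\ \max\Big\{d^{1/\sigma_j},\ \big(d\,\tau^{\beta}\big)^{1/(\sigma_j+q^{j-1}-\beta)}\Big\},\qquad\text{where }\beta=q^{j-1}2^{-k}.
\end{equation}
Here $k$ is the batch in which the corner starts to grow, and $j$ is the number of batches in which it grows.

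\begin{theorem}\label{thm:ad}
Under Assumption~\ref{aspt}, for all $B\ge2$ and $T\ge1$, the minimax regret with an adaptive grid of at most $B$ batches satisfies
\[
\inf_{\text{learner}}\ \sup_{\Xc}\ R(T)\ \asymp\ \min\big\{T,\ \sqrt{\Gamma_B\,d^N\,T}\big\}.
\]
\end{theorem}

Two batches give $\min\{T,d^{(N+1)/3}T^{2/3}\}$. Unlimited batches give $\min\{T,\sqrt{d^NT}\}$, in line with \cite{huang}. The denominators in the exponents of Eqn.~\eqref{eqn:Gamma} lie between $q^{j-1}$ and $3q^{j-1}$. Thus, for $\tau\ge1$,
\begin{equation}\label{eqn:logGamma}
\log\Gamma_B\ \asymp\ \min_{j,k\ge1,\ j+k=B}\big(q^{-j}\log d+2^{-k}\log\tau\big).
\end{equation}
As $\tau\to\infty$, regret $O(\sqrt{d^NT})$ therefore takes $\log_2\log\tau+\log_{N-1}\log d+O(1)$ batches. The rounds spent on the scale of $\Xc$ and those spent on its direction add up.

A static grid cannot respond to what is learned about the scale. Write $\bar\eta_k=\min\{1,\eta(T_1,\dots,T_k)\}$ and $\bar\eta_0=1$.

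\begin{theorem}\label{thm:st}
Under Assumption~\ref{aspt}, fix a static grid with $t_B=T$, and let $V=\max_{k\in[B]}t_k\bar\eta_{k-1}$. The minimax regret on this grid lies between $cV$ and $CB^6V$.
\end{theorem}

\begin{example}\label{exp}
Let $N=3$, $B=3$ and $T=d^4$, with $r$ fixed. The minimax regret is $\Theta(d^{15/4})$ with an adaptive grid. It is $\Theta(d^{34/9})$ with the best static grid.
\end{example}

The difference also shows in the number of batches needed for near-optimal regret.

\begin{corollary}\label{col:batches}
Fix $N\ge3$, $r$, and $a,b>0$. Let $T=\lceil d^{N+a}\rceil$ and $d\to\infty$. The least number of batches that allows worst-case regret at most $(\log d)^b\sqrt{d^NT}$ is
\begin{align*}
&(1+o(1))\big(\log_2\log d+\log_{N-1}\log d\big)&&\text{with an adaptive grid,}\\
&\big(\tfrac12+o(1)\big)\,\log_2\log d\cdot\log_{N-1}\log d&&\text{with a static grid.}
\end{align*}
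\end{corollary}

An adaptive grid first locates the scale and then grows the corner once. A static grid must leave room to grow it at each of about $\log_2\log d$ scales.

\section{Conclusions}
This work determined the value of feedback in low-rank tensor bandits of order at least three. One recursion gives the minimax estimation error for every schedule, and \alg{} attains it with rank-one actions and no spectral assumptions. The same recursion yields the minimax regret for every number of batches. It also shows that the freedom to choose batch sizes online is worth a polynomial factor.

\appendices

\section{Related Works}
\noindent\textbf{Tensor bandits.} The model with one-hot actions is due to \cite{zhou}, and general actions are treated in \cite{shi}. TOFU has leading regret $\tilde O(d^2r^{N-2}\sqrt T)$, plus a Phase A cost that depends on the smallest singular value. Its action sets may change over time. Our class has no bound on the singular values and our action set is fixed, so the two guarantees concern different regimes. Explore-then-commit with regularized estimators is studied in \cite{li} for random contexts.

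\noindent\textbf{Adaptive estimation.} That adaptivity saves a factor of $d$ was shown in \cite{lh} for phase retrieval, and in \cite{huang} for matrices and for tensors with orthogonal factors. \alg{} is a relative of the noisy power method in \cite{huang}. Its doubly exponential growth has the same source as the superlinear convergence of tensor power iteration \cite{anand}. Its last step is a regularized form of the reconstruction formulas in \cite{caiafa,cross}. Lemma~\ref{lem:core} uses the optimality condition for best Tucker approximations \cite{hooi}.

\noindent\textbf{Lower bounds on rounds.} The closest result is \cite{kw}. In a related noise model, recovering a $d\times d$ low-rank matrix with $k$ measurements per round takes $\Omega(\log(d^2/k)/\log\log d)$ rounds. Recursions that bound the next overlap by the information gathered so far appear in \cite{sar,ridge}, and \cite{sar} combines them with truncated likelihoods. We use this general plan. Bounding information by signal power would put the exponent $N$ in Eqn.~\eqref{eqn:rec}. Appendix~\ref{app:info} obtains the correct exponent $N-1$.

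\noindent\textbf{Batched bandits.} Grids with exponents $2-2^{1-k}$ go back to \cite{perchet}. Our treatment of adaptive grids uses the device of \cite{gao}, which considers the first batch that overshoots a reference grid.

\section{The Growth Recursion: Properties of Eqn.~\eqref{eqn:rec}}
Appending a batch cannot increase $\eta$, so $\bar\eta_k$ is non-increasing in $k$.

\begin{lemma}\label{lem:rec}
Let $1\le w\le k$ and $\eta=\eta(T_1,\dots,T_k)$.
\begin{enumerate}
\item[(a)] If $x^2t_k/D\le2^{-q}$, then $g_k\le1+2^qx^2t_k/D\le2$.
\item[(b)] $\eta^2\ge c_1D\min\{1/t_{k-w},\ d^{1/\sigma_w}/t_k\}$, where $1/0=\infty$ and $c_1\in(0,1]$ depends only on $N$.
\item[(c)] If the last $w$ batches each have size at least $T'$, then $\eta^2\le Dd^{1/\sigma_w}/T'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by induction on $k$. For (b), take $x=\eta$. We may assume $\eta^2t_{k-w}/D\le2^{-q}$, so that $g_{k-w}\le2$. Put $y=\eta^2t_k/D$. Since $g_k=d>2$, part (a) gives $y>2^{-q}$. Every step satisfies $g_l\le(1+y)g_{l-1}^q$, so $d\le(1+y)^{\sigma_w}2^{q^w}$. As $q^w\le q\sigma_w$, we get $(1+2^q)y\ge1+y\ge2^{-q}d^{1/\sigma_w}$. For (c), use $g_l\ge(\eta^2T'/D)g_{l-1}^q$ in each of the last $w$ steps.
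\end{proof}

\noindent\textbf{Epochs.} Run Eqn.~\eqref{eqn:rec} with $x=\eta=\eta(T_1,\dots,T_B)$, and set $h_0=1$. Epoch $i$ ends with the first batch $k$ for which $g_k\ge2h_{i-1}$, and then $h_i:=g_k$. The last epoch may be incomplete. If $J$ epochs are complete, then $h_J\ge d/2$. Every batch $k$ in epoch $i$ has
\begin{equation}\label{eqn:within}
h_{i-1}\le g_{k-1}<2h_{i-1}.
\end{equation}
If a complete epoch has $T^{(i)}$ steps, then $h_i/2\le h_i-h_{i-1}\le\eta^2T^{(i)}(2h_{i-1})^q/D$. That is,
\begin{equation}\label{eqn:epoch}
\frac{Dh_i}{T^{(i)}h_{i-1}^q}\le2^N\eta^2 .
\end{equation}

\section{Upper Bound Analysis: Proof of Lemma~\ref{lem:miso}}
The next lemma finds subspaces of the core, each of which can be reproduced exactly from the others. This keeps errors from compounding over the stages.

\begin{lemma}\label{lem:core}
For every core $\Gc$ and every $\theta>0$, there are orthogonal projectors $\Pi_1,\dots,\Pi_N$ on $\Rb^r$ and matrices $F_n$ such that
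\begin{align}
&\|\Gc-\Gc\times_{n\in I}\Pi_n\|_F^2\le Nr\theta\quad\text{for all }I\subseteq[N],\label{eqn:tail}\\
&\Mc_n(\Gc)\Big(\bigotimes_{l\ne n}\Pi_l\Big)F_n=\Pi_n,\qquad\|F_n\|^2\le1/\theta.\label{eqn:reproduce}
\end{align}
\end{lemma}
\begin{proof}
Choose projectors that maximize $\|\Gc\times_{n\in[N]}\Pi_n\|_F^2-\theta\sum_n\operatorname{rank}\Pi_n$. Comparing with the identity projectors gives Eqn.~\eqref{eqn:tail} for $I=[N]$. Projecting fewer modes loses no more.

Let $M=\Mc_n(\Gc)\bigotimes_{l\ne n}\Pi_l$. With the other projectors fixed, $\Pi_n$ maximizes $\operatorname{tr}[\Pi(MM^\top-\theta I)]$. Its range thus lies in the span of the eigenvectors of $MM^\top$ with eigenvalue at least $\theta$. Take $F_n=M^\dagger\Pi_n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:miso}]
For $i\in[L]$ we have $m_i\le2\cdot16^ish_i$ and $m_{i-1}\ge16^{i-1}sh_{i-1}$. Since $q\ge2$, this gives $2^im_i/m_{i-1}^q\le512\cdot8^{-i}h_i/h_{i-1}^q$. It suffices to prove the lemma with the maximum replaced by $\max_{i\in[L]}2^iDm_i/(b_im_{i-1}^q)$.

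If some $\nu_i=0$, this maximum is at least $1/(Ns^q)$ and the squared error is at most $1$, so any $\Xi\ge Ns^q$ works. Otherwise $\epsilon^2$ is at most $2Ns^q$ times the maximum. It remains to bound the squared error by a multiple of $\epsilon^2$.

\emph{Step 1: the random quantities.} After the rotation, $\Xc=\Gc\times_{n\in[N]}U_n$ with $\Gc$ fixed and each $U_n$ Haar distributed. Let $P_m$ be the projector onto the first $m$ coordinates. In stage $i$,
\[
Y_n=P_{m_i}U_nW_n+\nu_i^{-1/2}Z_n,\qquad W_n=\Mc_n(\Gc)\bigotimes_{l\ne n}U_l^\top S_l .
\]
Given the past, $Z_n$ is standard Gaussian in its first $m_i$ rows and zero elsewhere. The matrix $U_n^\top Q_n$ has rank $r$ almost surely. Let the columns of $V_n$ be an orthonormal basis of its row space.

For $0\le i\le L$, let $\xi_i\ge1$ be the least number such that the following hold in every mode, with $m=m_i$:
\begin{align}
&\big\|\tfrac dmU_n^\top P_mU_n-I\big\|\le\xi_i/\sqrt m,\qquad \|(U_n^\top E)^\dagger\|\le\xi_i\sqrt{d/s};\label{eqn:xa}\\
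&\|Z_n\|_F\le\xi_i\sqrt m,\qquad\|U_n^\top Z_n\|_F\le\xi_i\sqrt{m/d},\qquad\|S_n^\top Z_n\|_F\le\xi_i&&(i\ge1);\label{eqn:xb}\\
&\|\Omega_n\|\,\|(V_n^\top\Omega_n)^\dagger\|\le\xi_i&&(1\le i<L).\label{eqn:xc}
\end{align}
In Eqn.~\eqref{eqn:xb}, $S_n$ is the frame at the start of the stage. Conditions on stages that are not run are omitted. Eqn.~\eqref{eqn:xa} implies $\|P_mU_n\|^2\le2\xi_im/d$.

For any $p$ that depends only on $N$, we have $\Eb\xi_i^p\le C$ provided $s_N\ge2p$. This follows from three facts.
\begin{itemize}
\item For a fixed unit vector $v$, $\|P_mU_nv\|^2$ is distributed as $\chi_m/\chi_d$, where $\chi_k$ is the sum of the first $k$ squares in a standard Gaussian sequence. This ratio is independent of $\chi_d$. Hence $\frac dm\frac{\chi_m}{\chi_d}-1$ is a conditional expectation of $\chi_m/m-\chi_d/d$, and its $L^p$ norm is $O_p(m^{-1/2})$. Polarization extends this to each entry of the first matrix in Eqn.~\eqref{eqn:xa}.
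\item For an $r\times s$ standard Gaussian matrix $G$, each diagonal entry of $(GG^\top)^{-1}$ is the reciprocal of a chi-square variable with $s-r+1$ degrees of freedom. So $\Eb\|G^\dagger\|^{2p}\le C$ when $s\ge r+2p$. By Cauchy--Schwarz this handles Eqn.~\eqref{eqn:xc}. It also handles $(U_n^\top E)^\dagger$, after writing $U_n=G_0(G_0^\top G_0)^{-1/2}$ with $G_0$ Gaussian. If $s=d$, then $L=1$ and $\|(U_n^\top E)^\dagger\|=1$.
\item Given the past, the quantities in Eqn.~\eqref{eqn:xb} are norms of Gaussian vectors with total variances at most $ms^q$, $rs^q\|P_mU_n\|^2$ and $s^{q+1}$.
\end{itemize}
Define
\[
\Xi_0=\xi_{L-1}+\xi_L+\sum_{i\in[L]}2^{-i}(25\xi_{i-1}^6)^q,\qquad\theta=\Xi_0\epsilon^2 ,
\]
and apply Lemma~\ref{lem:core}. The projectors are random. This is harmless, because Eqns.~\eqref{eqn:xa}--\eqref{eqn:xc} do not involve them and the rest of the proof is deterministic.

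\emph{Step 2: the invariant.} We show that after stage $i$, for $0\le i<L$, there are matrices $A_n$ with
\begin{equation}\label{eqn:inv}
U_n^\top S_nA_n=\Pi_n,\qquad\|A_n\|^2\le25\xi_i^6\,d/m_i .
\end{equation}
For $i=0$ take $A_n=(U_n^\top E)^\dagger\Pi_n$. Assume the claim for $i-1$, and put $M=(\bigotimes_{l\ne n}A_l)F_n$. Then $W_nM=\Pi_n$ by Eqn.~\eqref{eqn:reproduce}. The choice of $\theta$ gives
\[
\frac{\|M\|^2}{\nu_i}\le\frac{(25\xi_{i-1}^6)^q\,d^q}{\theta\,\nu_i\,m_{i-1}^q}\le\frac1d .
\]
Write $m=m_i$, $\xi=\xi_i$ and
\[
K_1=\tfrac dmY_nM=\tfrac dm\big(P_mU_n\Pi_n+\nu_i^{-1/2}Z_nM\big).
\]
Eqns.~\eqref{eqn:xa} and \eqref{eqn:xb} give $\|K_1\|\le3\xi\sqrt{d/m}$ and $\|U_n^\top K_1-\Pi_n\|\le2\xi/\sqrt m$. We remove this error with the columns of $E$:
\[
K_2=K_1-E(U_n^\top E)^\dagger(U_n^\top K_1-\Pi_n).
\]
The columns of $K_2$ lie in the range of $Q_n$. Moreover, $U_n^\top K_2=\Pi_n$ and $\|K_2\|\le5\xi^2\sqrt{d/m}$. Finally set
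\[
K_3=Q_n\Omega_n(V_n^\top\Omega_n)^\dagger V_n^\top Q_n^\top K_2 .
\]
Since $U_n^\top Q_n=U_n^\top Q_nV_nV_n^\top$, we have $U_n^\top K_3=\Pi_n$. Eqn.~\eqref{eqn:xc} gives $\|K_3\|\le5\xi^3\sqrt{d/m}$. The columns of $K_3$ lie in the range of the new $S_n$, so $A_n=S_n^\top K_3$ satisfies Eqn.~\eqref{eqn:inv}.

\emph{Step 3: the reconstruction.} In this step, $\lesssim$ hides a factor $C\,\Xi_0^{C_N}$ whose exponent does not depend on $s_N$. Consider stage $L$, and let $\nu=\nu_L$. The frames are supported on the first $m_{L-1}$ coordinates, so
\[
\|S_n^\top U_n\|^2\lesssim\kappa,\qquad\|A_n\|^2\lesssim1/\kappa,\qquad d/\nu\le\kappa^q\epsilon^2,\qquad1/\kappa\le d .
\]
By Eqn.~\eqref{eqn:xb}, every $\Theta$ with $\|\Theta\|_F^2\lesssim1/\kappa$ satisfies
\begin{equation}\label{eqn:noise}
\nu^{-1}\|(I-\Theta S_n^\top)Z_n\|_F^2\lesssim\kappa^q\epsilon^2 .
\end{equation}
One such matrix is $\Theta=U_nA_n^\top$. For it, $(I-\Theta S_n^\top)U_nW_n=U_n(I-\Pi_n)W_n$, which has squared Frobenius norm $\lesssim\kappa^q\epsilon^2$ by Eqn.~\eqref{eqn:tail}. The minimum of the ridge objective is therefore $\lesssim\kappa^q\epsilon^2$. It follows that $\|\Theta_n\|_F^2\lesssim1/\kappa$.

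Let $\hat U_n=\Theta_nS_n^\top U_n$, so that $\|\hat U_n\|\lesssim1$. The bound on the minimum and Eqn.~\eqref{eqn:noise} give $\|(U_n-\hat U_n)W_n\|_F^2\lesssim\kappa^q\epsilon^2$. Multiplying on the right by $\bigotimes_{l\ne n}A_l$ yields
\[
\Big\|(U_n-\hat U_n)\Mc_n(\Gc)\bigotimes_{l\ne n}\Pi_l\Big\|_F^2\lesssim\epsilon^2 .
\]
By Eqn.~\eqref{eqn:tail}, the same bound holds without the projectors. Replacing $U_n$ by $\hat U_n$ one mode at a time gives $\|\Gc\times_{n\in[N]}\hat U_n-\Xc\|_F^2\lesssim\epsilon^2$.

The output differs from $\Gc\times_{n\in[N]}\hat U_n$ only through the noise $\nu^{-1/2}S_1^\top Z_1$ in $\hat\Cc$. Its squared contribution is $\lesssim\kappa^{-N}/\nu\le\epsilon^2$. Thus $\|\hat\Xc-\Xc\|_F^2\le C\,\Xi_0^{C_N}\epsilon^2$. Choose $p$, and then $s_N$, large enough. Minkowski's inequality then gives $\Eb\,\Xi_0^{2C_N}\le C$.
\end{proof}

\section{Upper Bound Analysis: Proofs for Theorems~\ref{thm:est}--\ref{thm:st}}\label{app:upper}
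\begin{proof}[Upper bound in Theorem~\ref{thm:est}]
If $\eta\ge1$, output zero. Otherwise run one stage per complete epoch, with targets $h_i$ and budgets $b_i=T^{(i)}$. Lemma~\ref{lem:miso} and Eqn.~\eqref{eqn:epoch} give a mean squared error of at most $C\eta^2$.
\end{proof}

Both directions of Theorem~\ref{thm:ad} use the following notation. For $\Gamma>0$ and $\ell\ge0$, set
\begin{equation}\label{eqn:notation}
\rho=\sqrt{\Gamma\tau},\qquad\Delta_*=\rho/\tau,\qquad a_\ell=\Delta_*^2\,\rho^{\,2-2^{1-\ell}},\qquad\gamma_\ell=\min\{\Gamma,a_\ell\}.
\end{equation}
Then $D\rho=\Delta_*T=\sqrt{\Gamma DT}$, $\Gamma=\Delta_*\rho$ and $a_{\ell+1}=\Gamma\sqrt{a_\ell}$. For $k\in[B-1]$ and $j=B-k$, let $H_k$ be the $j$-th term of the sequence
\begin{equation}\label{eqn:targets}
h_1=\gamma_k,\qquad h_{i+1}=\Gamma h_i^q .
\end{equation}
Explicitly,
\[
H_k=\gamma_k^{\,q^{j-1}}\Gamma^{\sigma_{j-1}}=\min\big\{\Gamma^{\sigma_j},\ \Gamma^{\sigma_j+q^{j-1}-\beta}\tau^{-\beta}\big\},\qquad\beta=q^{j-1}2^{-k}.
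\]
Each $H_k$ is continuous and increasing in $\Gamma$. By Eqn.~\eqref{eqn:Gamma}, $\Gamma_B$ is the value at which $\max_kH_k=d$. Note that $\Gamma_B>1$.

\begin{proof}[Upper bound in Theorem~\ref{thm:ad}]
Regret never exceeds $2\Delta T$. We may therefore take $\Gamma=\Gamma_B\le\tau$ and assume $\Delta\ge\Delta_*$.

Let $k$ be the largest index with $H_k\ge d$. We claim that $\gamma_k\ge1$. If not, then $k<B-1$ because $H_{B-1}=\gamma_{B-1}$. Also $\gamma_{k+1}=\Gamma\sqrt{\gamma_k}\ge\Gamma\gamma_k^q$, so $H_{k+1}\ge H_k$, a contradiction. It follows that $\gamma_\ell=\Gamma$ for all $\ell>k$.

\emph{The policy.} Let $\hat\Delta_0=1$ and $w_\ell=2^{-|\ell-k|}$. For batch $\ell\le B-1$, set
\[
b_\ell=\frac{w_\ell D\rho}{6\hat\Delta_{\ell-1}} .
\]
Measure each entry of the rotated corner $\Xc\times_{n\in[N]}E^\top$ a total of $\lfloor b_\ell/s^N\rfloor$ times, and call the tensor of averages $\hat\Cc_\ell$. Let $\hat\Delta_\ell$ be $\sqrt D\|\hat\Cc_\ell\|_F+\sqrt{D/b_\ell}$, clipped to $[\Delta_*,1]$. If $b_\ell<s^N$, set $\hat\Delta_\ell=1$.

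In batch $\ell=k+i-1$, also run stage $i$ of \alg{} with budget $b_\ell$ and the targets in Eqn.~\eqref{eqn:targets}. Batch $B$ is Phase B. The exploration fits in the horizon, since $\sum_\ell2b_\ell\le D\rho/\Delta_*=T$.

\emph{Exploration.} By Eqn.~\eqref{eqn:xa}, the norm of the corner is within a factor $C\xi_0^N$ of $\Delta/\sqrt D$. The noise in $\hat\Cc_\ell$ is conditionally Gaussian with total variance at most $C/b_\ell$. Hence, for $s_N$ large enough,
\begin{equation}\label{eqn:probe}
\Delta/\zeta_\ell\le\hat\Delta_\ell\le\zeta_\ell\big(\Delta+\sqrt{D/b_\ell}\big)\qquad\text{for some }\zeta_\ell\ge1\text{ with }\Eb\zeta_\ell^4\le C .
\end{equation}
This also holds when $b_\ell<s^N\le D$. The expected regret of exploration is at most $\sum_\ell4\Delta\,\Eb b_\ell\le CD\rho\sum_\ell w_\ell\le CD\rho$.

\emph{Commitment.} Let $\delta_\ell=\Delta+\rho^{-1+2^{-\ell}}$ and $v_\ell=\|\hat\Delta_\ell\|_{L^2}/\delta_\ell$. Since $\Delta\ge\Delta_*\ge1/\rho$, we have $\sqrt{\delta_{\ell-1}/\rho}\le\delta_\ell$. Eqn.~\eqref{eqn:probe} and H\"older's inequality give
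\[
v_0\le1,\qquad v_\ell\le C\big(1+\sqrt{v_{\ell-1}/w_\ell}\big).
\]
As $w_{\ell-1}\ge w_\ell/2$, induction yields $v_\ell\le C/w_\ell$ with a larger constant. Therefore
\[
\Big\|\frac D{b_\ell}\Big\|_{L^2}\le\frac{C\delta_{\ell-1}}{w_\ell^2\rho}=\frac C{w_\ell^2}\Big(\frac{\Delta\Delta_*}\Gamma+\frac{\Delta_*^2}{a_\ell}\Big)\le\frac{2C\Delta\Delta_*}{w_\ell^2\gamma_\ell}.
\]
In stage $i$ we have $h_i/h_{i-1}^q=\gamma_\ell$ and $w_\ell^{-2}=4^{i-1}$. Lemma~\ref{lem:miso} and Cauchy--Schwarz give
\[
\Eb\|\hat\Xc-\Xc\|_F^2\le C\sum_i2^{-i}\Delta\Delta_*\le C\Delta\Delta_* .
\]
By Eqn.~\eqref{eqn:gap}, Phase B costs at most $C\Delta_*T=C\sqrt{\Gamma_BDT}$.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:st}]
For each $k<B$ with $\bar\eta_k<1$, run a separate copy of \alg{} on the epochs of $(T_1,\dots,T_k)$, and call its output $\hat\Xc_k$. If $\bar\eta_k=1$, set $\hat\Xc_k=0$. In batch $j$, each unfinished copy receives $\lfloor\phi_jT_j/B\rfloor$ steps, where
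\[
\phi_j=\frac{\bar\eta_{j-1}}{\|\hat\Xc_{j-1}\|_F+\bar\eta_{j-1}} .
\]
The remaining steps play the best action for $\hat\Xc_{j-1}$.

A stage cycles through its measurements, so its length need not be known at its start. We may give each copy its own noise sequence. The budgets of copy $k$ depend only on copies $j<k$, so Lemma~\ref{lem:miso} applies conditionally on those copies.

Let $\phi=\min_{j\le k}\phi_j$. If $\phi T^{(i)}\ge2B^2$ in every complete epoch, then copy $k$ gets at least $\phi T^{(i)}/(2B)$ steps in epoch $i$. Otherwise let it output zero. In that case Eqn.~\eqref{eqn:epoch} gives $1\le2^N\bar\eta_k^2T^{(i)}\le2^{N+1}B^2\bar\eta_k^2/\phi$ for some $i$. In all cases,
\begin{equation}\label{eqn:copy}
\|\hat\Xc_k-\Xc\|_F^2\le\Xi_kB^2\bar\eta_k^2\max_{j\le k}\phi_j^{-1},\qquad\Xi_k\ge1,\quad\Eb\,\Xi_k^2\le C .
\end{equation}

Let $\psi\ge1$ be the least number with $\|\hat\Xc_k-\Xc\|_F^2\le\psi\,\bar\eta_k(\Delta+\bar\eta_k)$ for all $0\le k<B$. For $j\le k$,
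\[
\phi_j^{-1}\le2\sqrt\psi\,(1+\Delta/\bar\eta_{j-1})\le2\sqrt\psi\,(1+\Delta/\bar\eta_k).
\]
Eqn.~\eqref{eqn:copy} then gives $\psi\le2B^2\sqrt\psi\max_k\Xi_k$, and so $\Eb\psi\le CB^5$.

Fix a batch $j$, and abbreviate $\bar\eta=\bar\eta_{j-1}$. The triangle inequality gives $\Delta+\bar\eta\le\bar\eta/\phi_j+\sqrt{\psi\bar\eta(\Delta+\bar\eta)}$, which implies $\phi_j\Delta\le3\psi\bar\eta$. Exploration in this batch thus costs at most $6\psi\bar\eta T_j$. By Eqn.~\eqref{eqn:gap}, the other steps cost at most $4\psi\bar\eta T_j$. Summing over $j$ gives $R(T)\le CB^6V$.
\end{proof}

\section{Lower Bound Analysis: Proofs for Theorems~\ref{thm:est} and \ref{thm:st}}\label{app:info}
Let $u=(u_1,\dots,u_N)$ be uniform on $(\{\pm1\}^d)^N$, and let
\begin{equation}\label{eqn:prior}
\Xc_u=\Delta D^{-1/2}\,u_1\otimes\dots\otimes u_N .
\end{equation}
Write $u'\sim u$ if $u'$ differs from $u$ in exactly one sign. We use three standard facts.
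\begin{enumerate}
\item[(F1)] A polynomial $f$ of degree at most $k$ in uniform signs satisfies $\|f\|_{L^p}\le(p-1)^{k/2}\|f\|_{L^2}$ for $p\ge2$ \cite[Theorem 9.21]{od}.
\item[(F2)] Suppose an event involving $(u,\Hc)$ has probability at most $e^{-p}$ under the product of the marginals. Then its true probability is at most $(I(u;\Hc)+\log2)/p$. This is Fano's inequality.
\item[(F3)] If $\Hc$ has law $\Pb_u$ given $u$, then $I(u;\Hc)\le\Eb\sum_{u'\sim u}\mathrm{KL}(\Pb_u\|\Pb_{u'})$. Indeed, the signs are independent, so $I(u;\Hc)$ is at most the sum of the informations about each sign given all the others. Convexity of KL bounds each term.
\end{enumerate}

\begin{lemma}\label{lem:info}
There is $c_0\in(0,1]$, depending only on $N$, with the following property. Fix a static grid, and let $0<\Delta\le c_0\min\{1,\eta(T_1,\dots,T_B)\}$. For every learner, and every $\Ac$ with $\|\Ac\|_F\le1$ that it outputs after the last batch,
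\[
\Pb\big(\langle\Ac,\Xc_u\rangle\ge\Delta/2\big)\le1/4 .
\]
\end{lemma}

A learner may find the signal early with small probability, and such events can dominate the mutual information. The proof therefore works in a modified environment, where large rewards are switched off smoothly.

\begin{proof}
\emph{Step 1: the vector of derivatives.} Fix $p\ge16N$ and an action $\Ac$. For $I\subseteq[N]$, let $\Ac_I(u)$ be the tensor obtained by contracting each mode $n\notin I$ of $\Ac$ with $u_n$. Stack these into the vector
\[
\Psi_\Ac(u)=\big(p^{|I|/2}\Ac_I(u)\big)_{I\subseteq[N]} .
\]
Flipping a sign of $u_n$ leaves $\Ac_I$ unchanged if $n\in I$. Otherwise it changes $\Ac_I$ by twice the corresponding slice of $\Ac_{I\cup\{n\}}$, up to sign. Hence
\begin{equation}\label{eqn:self}
\sum_{u'\sim u}\|\Psi_\Ac(u)-\Psi_\Ac(u')\|_2^2=4\sum_I\sum_{n\notin I}p^{|I|}\|\Ac_{I\cup\{n\}}(u)\|_F^2\le\frac{4N}p\|\Psi_\Ac(u)\|_2^2 .
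\end{equation}

For a block of actions $\Ac_1,\dots,\Ac_m$, define
\[
\Phi_t(u)=\Big(\sum_{l\le t}\|\Psi_{\Ac_l}(u)\|_2^2\Big)^{1/2},\qquad\Lambda^2=e^2m(2p)^N .
\]
The entries of $\Ac_I(u)$ have degree $N-|I|$, and their second moments sum to $\|\Ac\|_F^2\le1$. By (F1) and Minkowski's inequality, $\|\Phi_m\|_{L^p}^2\le m(2p)^N$. For every fixed list of actions, Markov's inequality gives
\begin{equation}\label{eqn:rare}
\Pb\big(\Phi_m(u)>\Lambda\big)\le e^{-p}.
\end{equation}

\emph{Step 2: a smooth cutoff.} Let $f_t(u)=\langle\Ac_t,u_1\otimes\dots\otimes u_N\rangle$, and set
\[
\chi_t(u)=\min\{1,(2-\Phi_t(u)/\Lambda)_+\},\qquad\tilde f_t=\chi_tf_t .
\]
We claim that for every $u$ and every list of actions,
\begin{equation}\label{eqn:dirichlet}
\sum_{t\le m}\sum_{u'\sim u}\big(\tilde f_t(u)-\tilde f_t(u')\big)^2\le C_N\,m\,p^{N-1}.
\end{equation}
Eqn.~\eqref{eqn:self} gives $\sum_{u'\sim u}(\Phi_t(u)-\Phi_t(u'))^2\le(4N/p)\Phi_t(u)^2$. In particular, $\Phi_t(u')\ge\Phi_t(u)/2$. So the terms with $\Phi_t(u)>4\Lambda$ vanish. The other values of $t$ form an initial segment of the block, and on that segment
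\[
\sum_tf_t(u)^2\le16\Lambda^2,\qquad\sum_t\sum_{u'\sim u}(f_t(u)-f_t(u'))^2\le\frac{64N\Lambda^2}p,\qquad\sum_{u'\sim u}(\chi_t(u)-\chi_t(u'))^2\le\frac{64N}p .
\]
Also $|\tilde f_t(u)-\tilde f_t(u')|\le|f_t(u)-f_t(u')|+|f_t(u)|\,|\chi_t(u)-\chi_t(u')|$. The sum in Eqn.~\eqref{eqn:dirichlet} is thus at most $C_N\Lambda^2/p$, which proves the claim.

\emph{Step 3: the modified environment.} Split each epoch, including an incomplete one, into two blocks. The second block is its last batch. The first holds all earlier batches of the epoch and is ignored if empty. In epoch $i$, use the parameter
\[
p_i=M\,2^{-i/2}h_{i-1},\qquad M=500N .
\]
Since $h_{i-1}\ge2^{i-1}$, we have $p_i\ge16N$. The modified environment has mean reward $\Delta D^{-1/2}\tilde f_t(u)$, computed within the current block. This depends only on $u$ and the actions so far.

Let $\Hc$ be the history up to the end of some block, including the learner's internal randomness. Apply (F3), the chain rule for KL, and Eqn.~\eqref{eqn:dirichlet}. They bound $I(u;\Hc)$ by a sum over the batches in $\Hc$, in which batch $k$ of epoch $i$ contributes
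\[
C_N\frac{\Delta^2T_k}D\,p_i^q\ \le\ C_Nc_0^2M^q\,2^{-i}(g_k-g_{k-1})\ \le\ \frac{2^{-i}}{100}(g_k-g_{k-1}).
\]
The first inequality uses Eqns.~\eqref{eqn:rec} and \eqref{eqn:within} and $q\ge2$. The second fixes $c_0$. In particular, the whole history carries at most $d/100$ nats about $u$.

Let $\Hc_i$ be the history before the last batch of epoch $i$. For $j<i$ we have $2^{-j}h_j\le2^{1-i}h_{i-1}$. Using Eqn.~\eqref{eqn:within} again,
\[
I(u;\Hc_i)+\log2\ \le\ \sum_{1\le j<i}2^{-j}h_j+2^{-i}h_{i-1}+\log2\ \le\ (i+1)\,2^{1-i}h_{i-1}.
\]
All actions in both blocks of epoch $i$ are functions of $\Hc_i$. By (F2) and Eqn.~\eqref{eqn:rare}, the probability that some block has $\Phi_m(u)>\Lambda$ is at most
\[
\sum_{i\ge1}\frac{4(i+1)2^{-i/2}}M\le\frac{43}M\le0.03 .
\]
Couple the two environments with the same $u$, noise and internal randomness. Outside this event the cutoff is never active, so the two histories coincide.

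\emph{Step 4: the output.} For fixed $\Ac$, (F1) with $p=d/4$ gives
\[
\Pb\big(\langle\Ac,\Xc_u\rangle\ge\Delta/2\big)\le(2\cdot4^{-N/2})^{d/4}\le e^{-d/4}.
\]
By (F2), the learner's output in the modified environment succeeds with probability at most $4(d/100+\log2)/d\le0.13$. Adding $0.03$ proves the lemma.
\end{proof}

\begin{proof}[Lower bounds in Theorems~\ref{thm:est} and \ref{thm:st}]
Take $\Delta=c_0\bar\eta_B$. If $\|\hat\Xc-\Xc_u\|_F\le\Delta/2$, then $\Ac=\hat\Xc/\|\hat\Xc\|_F$ has $\langle\Ac,\Xc_u\rangle\ge\Delta/2$. Lemma~\ref{lem:info} therefore gives $\Eb\|\hat\Xc-\Xc_u\|_F^2\ge3\Delta^2/16$.

For the regret, fix $k$ and take $\Delta=c_0\bar\eta_{k-1}$. The average of the first $t_k$ actions is determined by the first $k-1$ batches. Apply Lemma~\ref{lem:info} to this average; for $k=1$, the first display of Step 4 suffices. Every step has non-negative regret, so the regret averaged over $u$ is at least $3\Delta t_k/8$.
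\end{proof}

\section{Lower Bound Analysis: Proof for Theorem~\ref{thm:ad}}
\begin{proof}
Let $\Pb_\Delta$ be the joint law of $u$ and the interaction under Eqn.~\eqref{eqn:prior}. Under $\Pb_0$ the actions are independent of $u$, so $\Eb_0\langle\Ac_t,\Xc_u\rangle^2\le\Delta^2/D$. The chain rule and Pinsker's inequality give
\begin{equation}\label{eqn:tv}
|\Pb_0(F)-\Pb_\Delta(F)|\le\tfrac12\Delta\sqrt{t/D}
\end{equation}
for every event $F$ determined by $u$, the internal randomness and the first $\lfloor t\rfloor$ rewards.

By symmetry, the event $\sum_{t\le T}f_t(u)\le0$ has $\Pb_0$-probability at least $1/2$. Taking $\Delta=\min\{1,\frac12\sqrt{D/T}\}$ shows that the minimax regret is at least $\Delta T/4\ge\frac18\min\{T,\sqrt{DT}\}$.

Set $\Gamma=\min\{\Gamma_B,\tau\}$. The bound just proved covers $\Gamma<2$, so assume $\Gamma\ge2$ and use the notation of Eqn.~\eqref{eqn:notation}. We must show that the regret is at least $cD\rho$. We have $H_\ell\le d$ for all $\ell\in[B-1]$. Let $k$ be the first index in $[B-1]$ with $a_k\ge1$, or $k=B$ if there is none. Then $a_{k-1}\le1$, where for $k=1$ we use $a_0=\Gamma/\tau$.

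\emph{Step 1: early batches must be short.} For $0\le\ell\le k$, define
\[
\bar t_\ell=16^{k-\ell}D\rho^{\,2-2^{1-\ell}},\qquad\pi_\ell=2^{\ell-k}/100 .
\]
For $\ell\in[k]$, let $E_\ell=\{t_{\ell-1}\le\bar t_{\ell-1},\ t_\ell>\bar t_\ell\}$. Suppose that $\Pb_0(E_\ell)\ge\pi_\ell$ for some $\ell$. The event $E_\ell\cap\{\sum_{t\le t_\ell}f_t(u)\le0\}$ has $\Pb_0$-probability at least $\pi_\ell/2$. It involves only the first $\lfloor\bar t_{\ell-1}\rfloor$ rewards.

Take $\Delta=\frac12\pi_\ell\sqrt{D/\bar t_{\ell-1}}\le1$. By Eqn.~\eqref{eqn:tv}, the event has $\Pb_\Delta$-probability at least $\pi_\ell/4$. The regret is then at least
\[
\frac{\pi_\ell}4\,\Delta\,\bar t_\ell=\frac{\pi_\ell^2\,4^{k-\ell}}{32}\,D\rho=\frac{D\rho}{320000},
\]
and we are done.

We may therefore assume $\Pb_0(E_\ell)<\pi_\ell$ for all $\ell\in[k]$. The event $F=\{t_{k-1}\le\bar t_{k-1},\ t_k\le\bar t_k\}$ then has $\Pb_0(F)\ge0.98$. Since $\Delta_*^2\bar t_{k-1}/D=16a_{k-1}\le16$, Eqn.~\eqref{eqn:tv} gives $\Pb_\Delta(F)\ge0.9$ whenever $\Delta\le\Delta_*/25$.

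\emph{Step 2: reduction to a static grid.} Form a static grid that starts with $\lfloor\bar t_{k-1}\rfloor$ batches of size one. If $k<B$, append one batch of size $\lfloor\min\{\bar t_k,T\}\rfloor$ and then $B-1-k$ batches of size $T$. On $F$, a learner on this grid can simulate the first $B-1$ batches of the given policy, padding with unused actions. It then knows all $T$ actions of the policy and outputs their average. Off $F$, it outputs zero.

Run Eqn.~\eqref{eqn:rec} on this grid with $x^2=2^{-q}\Delta_*^2/64$. By Lemma~\ref{lem:rec}(a), $g\le5/4$ after the batches of size one. If $k<B$, take $h_i$ from Eqn.~\eqref{eqn:targets}, so that $h_1\ge1$ and $h_{i+1}\ge2h_i$. After the next batch, $g\le5/4+h_1/64\le1+h_1/2$. If $g\le1+h_i/2$ before a batch of size $T$, then after it
\[
g\le1+\frac{h_i}2+\frac{2^{-q}\Gamma}{64}(2h_i)^q\le1+\frac{h_{i+1}}2 .
\]
Since $H_k\le d$, the final value is at most $1+d/2<d$. This also holds when $k=B$. The grid therefore has $\eta\ge x$.

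Apply Lemma~\ref{lem:info} with $\Delta=\min\{c_0x,\Delta_*/25\}$. With probability at least $0.65$, the event $F$ occurs and the average mean reward is below $\Delta/2$. The regret is at least $0.3\Delta T\ge cD\rho$.
\end{proof}

\section{Proofs of Corollaries~\ref{col:est} and \ref{col:batches} and Example~\ref{exp}}
\begin{proof}[Proof of Corollary~\ref{col:est}]
The lower bound follows from Theorem~\ref{thm:est} and Lemma~\ref{lem:rec}(b) with $w=k=B$. For the upper bound, use Lemma~\ref{lem:miso} with $h_i=d^{\sigma_i/\sigma_B}$ and $b_i=2^{-i}T$. Here $h_i/h_{i-1}^q=d^{1/\sigma_B}$ for all $i$. Output zero instead if the resulting bound exceeds one.
\end{proof}

\begin{proof}[Proof for Example~\ref{exp}]
Here $\tau=d$ and $\Gamma_3=d^{1/2}$, attained at $k=1$. This gives the adaptive rate. For a static grid, write $V=D\rho$ and suppose $\rho\le d-1$. Then $t_1\le D\rho$, so $\bar\eta_1=1$ and $t_2\le D\rho$. Lemma~\ref{lem:rec}(b) gives $\bar\eta_2^2\ge c\min\{1,d^{1/3}/\rho\}$. Together with $T\bar\eta_2\le D\rho$, this yields $\rho\ge cd^{7/9}$. By Lemma~\ref{lem:rec}(c), the grid with $T_1=T_2=\lceil Dd^{7/9}\rceil$ attains this order.
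\end{proof}

\begin{proof}[Proof of Corollary~\ref{col:batches}]
\emph{Adaptive grids.} By Theorem~\ref{thm:ad}, the threshold is at $\log\Gamma_B=2b\log\log d+O(1)$. By Eqn.~\eqref{eqn:logGamma}, the least such $B$ is $\log_q\log d+\log_2\log d+O(\log\log\log d)$.

\emph{Static grids, upper bound.} Fix $\alpha\in(0,1)$, and let $z_i=(\frac{1+\alpha}2)^i\log\tau$. For $i\ge1$, group $i$ consists of $w_i$ batches of size $\lceil Te^{-z_i}\rceil$. Here $w_i\ge1$ is the least integer with $\sigma_{w_i}\ge\log d/(\alpha z_i)$. Stop after the first group with $z_{i+1}\le1$, and put all remaining steps in one batch. Cut the grid at $T$ if it runs over.

After group $i$, Lemma~\ref{lem:rec}(c) gives $\bar\eta\le e^{z_{i+1}}\sqrt{D/T}$. For $i=0$ this holds because $\bar\eta_0=1$. Hence $T_k\bar\eta_{k-1}\le3\sqrt{DT}$ for every batch, and $V\le\sum_kT_k\bar\eta_{k-1}\le3B\sqrt{DT}$.

There are $\log\log d/\log\frac2{1+\alpha}+O(1)$ groups, and $w_i\le i\log_q\frac2{1+\alpha}+O(1)$. Therefore
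\[
B\le(1+o(1))\frac{(\log\log d)^2}{2\log q\,\log\frac2{1+\alpha}} .
\]
Theorem~\ref{thm:st} bounds the regret by $CB^7\sqrt{DT}$, which meets the target for large $d$. Now let $\alpha\to0$.

\emph{Static grids, lower bound.} By Theorem~\ref{thm:st}, a grid that meets the target has $V\le D\rho$, where $\rho=C_N(\log d)^b\sqrt\tau$. Put $y_k=\log(D\rho^2/(c_1t_k))$. We claim that if $y_k\le z$, $0<z<\log\rho$ and $w=\lfloor\log_q(\log d/z)\rfloor\ge1$, then
\begin{equation}\label{eqn:back}
w<k\qquad\text{and}\qquad y_{k-w}\le2z .
\end{equation}
Write $\eta=\eta(T_1,\dots,T_k)$. Since $y_k<\log\rho$, we have $t_k>D\rho$. Then $t_k\bar\eta_k\le V$ forces
\[
\eta^2\le D^2\rho^2/t_k^2=c_1De^{y_k}/t_k .
\]
For $w'=\min\{w,k\}$ we have $\sigma_{w'}<q^w\le\log d/z$, and so $d^{1/\sigma_{w'}}>e^{y_k}$. Lemma~\ref{lem:rec}(b) then requires $c_1D/t_{k-w'}\le D^2\rho^2/t_k^2$. This excludes $w'=k$ and gives $y_{k-w}\le2y_k$, which proves Eqn.~\eqref{eqn:back}.

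Start from $k=B$ and $z_*=\max\{1,y_B\}=O(\log\log d)$. Apply Eqn.~\eqref{eqn:back} with $z=2^iz_*$ for $i=0,1,\dots$, as long as its hypotheses hold. Since $\log\rho=\Theta(\log d)$, they hold for $\log_2(\log d/z_*)-O(1)$ steps. Thus
\[
B\ \ge\ \sum_i\Big(\log_q\frac{\log d}{2^iz_*}-1\Big)=\Big(\frac12-o(1)\Big)\log_2\log d\cdot\log_q\log d .\qedhere
\]
\end{proof}

\section{Discussion and Future Directions}
\noindent\textbf{Growing rank.} The lower bounds use rank-one tensors, and the upper bounds lose a polynomial in $r$. The exponent of $d$ is therefore exact whenever $r=d^{o(1)}$. The joint dependence on $r$ and $B$ remains open when $r$ is a power of $d$.

\noindent\textbf{Restricted action sets.} \alg{} needs rank-one actions in directions of its own choosing. One-hot actions do not provide these, and neither do action sets picked by an adversary. The lower bound in Theorem~\ref{thm:est} applies to any actions in the unit ball, but it need not be attainable in those settings.

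\noindent\textbf{Static grids.} The factor $B^6$ in Theorem~\ref{thm:st} comes from running a separate estimator for each batch. It does not affect Corollary~\ref{col:batches}. We do not know whether it can be removed.

\end{document}
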